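# How far the synchronized Hopf threshold of an opinion–environment model extends to regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opinion–environment model of Couthures, Bizyaeva, Varma, Franci and Morărescu without assuming that opinions are synchronized. The graph is undirected, and the load on the environment is affine in the degree-weighted mean opinion, which on a regular graph is the ordinary mean. Let $K$ be the largest gain of the social signal and $g$ the recovery rate of the environment relative to the opinion time scale. Synchronized opinions can oscillate only if $K\ge 1+g$. We prove that, when $g\le3$, the condition $K<1+g$ makes every solution on every such network approach the set of equilibria. The constant $3$ is optimal. For $g>3$ we find the exact worst-case gain at which Hopf bifurcations become possible. It is smaller than $1+g$ and never exceeds $3+2\sqrt2$. For every larger gain we construct a regular graph and a sigmoidal signal with a stable limit cycle. For $g>3$, global convergence is proved only under a smaller explicit bound.

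## I. INTRODUCTION

Feedback between collective behavior and the environment can produce recurring phases of degradation and recovery. This has been shown for evolutionary games [3] and for opinion dynamics [1], [2]. The model of [1] places the agents on a graph, but its bifurcation analysis takes place on the invariant plane where all opinions coincide. Oscillations are born there when

$$(1-\beta)s'=1+g,\qquad g:=\gamma\tau_x/\tau_e .$$

Here $\beta$ is the trust in the environmental signal, $s'$ is the slope of the social signal, $\gamma$ is the recovery rate, and $\tau_x,\tau_e$ are time constants. The left side exceeds one, so disagreement can persist on poorly connected graphs. Synchronization results such as [4], [5] therefore cannot justify the planar analysis uniformly over graphs.

Without the environment, the network has Hopfield's energy function [6]. Lyapunov functions are also known for excitatory–inhibitory networks with antisymmetric cross-coupling [7], and for FitzHugh–Nagumo systems in certain parameter ranges [8]. The model of [1] has neither structure, because neighbors observe a nonlinear signal while the environment is driven by the opinions themselves. For a related feedback Ising model, [9] computes the Hopf threshold of the disordered state on heterogeneous graphs in a mean-field approximation. We know of no sharp oscillation threshold for the model of [1] that covers non-synchronized states.

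In this paper we ask how far the planar threshold extends to the whole network. We assume that the environmental load is affine in the degree-weighted mean opinion, and we put $K=(1-\beta)\max s'$. Our contributions are the following.

1. If $g\le3$ and $K<1+g$, every solution on every connected undirected graph approaches the set of equilibria (Theorem 1). The signal is an arbitrary non-decreasing $C^1$ function, and the response to the environment may be nonlinear. The bound $1+g$ cannot be increased.
2. For every $g>0$, no equilibrium has a nonzero purely imaginary eigenvalue if $K<K_H(g)$ (Theorem 2). The explicit function $K_H$ equals $1+g$ for $g\le3$. For $g>3$ it is smaller than $1+g$ and increases to $3+2\sqrt2$.
3. If $g>3$ and $K>K_H(g)$, some regular graph and some sigmoidal signal of gain $K$ produce a supercritical Hopf bifurcation at a polarized equilibrium (Theorem 3).

Thus the planar threshold is valid for all regular networks exactly when $g\le3$. As $g\to\infty$, the planar threshold diverges while the network threshold stays bounded.

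The proof of Theorem 1 uses the multiplier inequality of Zames and Falb [10], with a filter matched to the recovery rate, and reduces the problem to an inequality on a single edge. Theorem 2 starts from the usual spectral representation of a rank-one perturbation, as in [11].

Section II sets up the model, and Section III contains the planar benchmark and two inequalities. Section IV proves the three theorems. Section V works out examples, and Section VI states what remains open.

**Notation.** The all-ones vector is $\mathbf 1$, and $\mathbf 1_C$ is the indicator vector of a set $C$. For a graph with adjacency matrix $A$ and degrees $d_i$, put $P_{ij}=A_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$. We use the inner product $\langle y,w\rangle=\sum_i\pi_iy_iw_i$ and its norm. The matrix $P$ is self-adjoint for this inner product, has norm one, and satisfies $P\mathbf 1=\mathbf 1$. Scalar functions act on vectors componentwise.

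## II. PROBLEM FORMULATION

Consider $N\ge2$ agents on a connected undirected graph. Their opinions $x\in[-1,1]^N$ and the environmental deviation $e\in\mathbb R$ obey [1]

$$
\begin{aligned}
\tau_x\dot x&=-x+\beta r(e)\mathbf 1+(1-\beta)Ps(x),\\
\tau_e\dot e&=-\gamma e+u(x)-\gamma\bar e .
\end{aligned}\tag{1}
$$

Here $\beta\in(0,1)$ and $\gamma,\tau_x,\tau_e>0$. The signal $s:[-1,1]\to[-1,1]$ is $C^1$ and non-decreasing. The response $r:\mathbb R\to[-1,1]$ is $C^1$ and non-increasing. The cube $[-1,1]^N$ is forward invariant, and all solutions are bounded in forward time.

**Assumption 1.** The load is $u(x)=u_0+b\langle x,\mathbf 1\rangle$ with $b>0$.

On a regular graph, this says that all agents contribute additively and equally. The assumption is in force unless stated otherwise, and Section V shows that the degree weighting cannot be dropped. Our examples have $u_0=\gamma\bar e$ and odd $s$ and $r$, so they have the symmetry required in [1].

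Put $b_1=b\tau_x/\tau_e$ and $e_0=u_0/\gamma-\bar e$. Measure time in units of $\tau_x$, and rename $(e-e_0)/b_1$ as $e$. Then (1) becomes

$$
\dot x=-x+P\sigma(x)-\rho(e)\mathbf 1,\qquad \dot e=-ge+m,\qquad m=\langle x,\mathbf 1\rangle, \tag{2}
$$

where $\sigma=(1-\beta)s$ and $\rho(e)=-\beta r(e_0+b_1e)$. In particular $0\le\sigma'\le K$. Throughout, $h=g/(1+g)$.

Two thresholds appear in the results. For $g\le3$, set

$$K_0(g)=K_H(g)=1+g.$$

For $g>3$, set

$$
K_0(g)=2h+2\sqrt{1+h^2},\qquad K_H(g)=\frac{2(2+\theta)}{1-\theta^2}, \tag{3}
$$

where $\theta\in(0,\sqrt2-1)$ solves

$$
g=\frac{3+\theta}{(1+\theta)(1-2\theta-\theta^2)} . \tag{4}
$$

The right side of (4) increases from $3$ to $\infty$ on this interval, so $\theta$ is unique. As $g$ goes from $3$ to $\infty$, $K_0$ increases from $4$ to $2+2\sqrt2$, and $K_H$ increases from $4$ to $3+2\sqrt2$. For $g>3$, direct computation gives

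$$
h=\frac{3+\theta}{(1-\theta)(2+\theta)^2},\qquad
\frac{1+g}{K_H(g)}=\frac{2-3\theta+\theta^3}{2-4\theta-2\theta^2}>1. \tag{5}
$$

## III. PRELIMINARY RESULTS

### A. The synchronized benchmark

On the invariant set $x=m\mathbf 1$, system (2) reduces to the planar system of [1]:

$$\dot m=-m+\sigma(m)-\rho(e),\qquad \dot e=-ge+m. \tag{6}$$

The following standard facts identify its threshold.

**Proposition 1.** *If $K<1+g$, then (6) has no nonconstant periodic solution. For each $\beta$ and each $K\ge1+g$, one can choose $b$ and hyperbolic tangents $s,r$ such that:*

- *if $K=1+g$, the origin of (6) has nonzero purely imaginary eigenvalues;*
- *if $K>1+g$, every solution of (6) other than the origin approaches a periodic orbit.*

*Proof.* The divergence is $\sigma'(m)-1-g$, so the first claim is Bendixson's criterion.

Let $c=\min\{\beta,1-\beta\}$. Take $\sigma(m)=c\tanh(Km/c)$ and $\rho(e)=\beta\tanh(gKe/c)$. An equilibrium satisfies $m+(\beta-c)\tanh(Km/c)=0$, so the origin is the only one. Its Jacobian has trace $K-1-g$ and determinant $g(\beta K/c-K+1)>0$. This settles the case $K=1+g$. For $K>1+g$ the origin is a source, and the Poincaré–Bendixson theorem applies. ∎

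### B. Two inequalities

The first inequality governs the spectrum at equilibria.

**Lemma 1.** *Let $\kappa=K_H(g)$. For every real $\alpha\le\kappa-1$,*

$$\kappa^2(\alpha-h)\le(2\kappa-1-\alpha)\alpha^2. \tag{7}$$

*If $g>3$, equality holds at $\alpha_*=2/(1-\theta^2)$.*

*Proof.* For $g\le3$, the right side minus the left side equals

$$(g-\alpha)\big(\alpha^2-(1+g)\alpha+1+g\big).$$

The first factor is nonnegative. The second has discriminant $(1+g)(g-3)\le0$.

For $g>3$, put $\alpha_1=(3+\theta)/(1-\theta)$. By (3) and (5),

$$2\alpha_*+\alpha_1=2\kappa-1,\qquad \alpha_*^2+2\alpha_*\alpha_1=\kappa^2,\qquad \alpha_*^2\alpha_1=\kappa^2h.$$

Hence the difference equals $(\alpha-\alpha_*)^2(\alpha_1-\alpha)$. It is nonnegative for $\alpha\le\kappa-1$, because $\alpha_1-(\kappa-1)=2\theta/(1-\theta^2)>0$. ∎

The second inequality governs the global dynamics.

**Lemma 2.** *Let $K<\kappa=K_0(g)$, and define*

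$$Q(y,w)=(1+g)\big(\|y\|^2-\langle y,Pw\rangle\big)+(g-1)\langle y,w\rangle+\|w\|^2/\kappa .$$

*There is $c>0$, depending only on $g$ and $K$, such that $Q(y,Sy)\ge c\|y\|^2$ for every $y$ and every diagonal matrix $S$ with entries in $[0,K]$.*

*Proof.* Put $H(z)=1+(2h-1)z+(1-h)z^2/\kappa$. Since $\pi_iP_{ij}$ is symmetric in $i$ and $j$,

$$
Q(y,Sy)=\frac{1+g}{2}\sum_{i,j}\pi_iP_{ij}\Big[H(S_i)y_i^2-(S_i+S_j)y_iy_j+H(S_j)y_j^2\Big].
$$

By compactness of $[0,K]^2$, it suffices to show that $H>0$ on $[0,\kappa)$ and that

$$(z+z')^2<4H(z)H(z')\qquad\text{for }0\le z'\le z<\kappa. \tag{8}$$

Suppose $g\le3$. Then $H(z)=z+(1-z/\kappa)^2>z$ and $z<4$. Also $0\le z-z'\le z(1-z'/\kappa)$. Therefore

$$(z+z')^2=4zz'+(z-z')^2\le4zz'+4z(1-z'/\kappa)^2=4zH(z')<4H(z)H(z').$$

Suppose $g>3$. Then $h>3/4$, $\kappa>4$, and $H\ge1$ on $[0,\kappa]$. By (3), $H(\kappa)=1+h\kappa=\kappa^2/4$. Moreover,

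$$(\sqrt H)''=\frac{4(1-h)/\kappa-(2h-1)^2}{4H^{3/2}}<0 .$$

Thus $F(z,z')=2\sqrt{H(z)H(z')}-z-z'$ is concave in each variable separately. Its corner values are

$$F(0,0)=2,\qquad F(\kappa,0)=F(0,\kappa)=0,\qquad F(\kappa,\kappa)=\kappa^2/2-2\kappa>0.$$

Hence $F(z,z')\ge2(1-z/\kappa)(1-z'/\kappa)>0$, which proves (8). ∎

## IV. ANALYSIS OF THE NETWORK DYNAMICS

### A. Convergence to equilibria

Our first result holds for all initial conditions and allows any number of equilibria.

**Theorem 1.** *Suppose Assumption 1 holds and $K<K_0(g)$. On every connected undirected graph, every solution of (1) approaches the set of equilibria. If the equilibria are isolated, it converges to one of them. For $g\le3$, the hypothesis on $K$ is $K<1+g$.*

*Proof.* Fix a solution of (2) and put $\kappa=K_0(g)$. For functions of time, write $f_1\lesssim f_2$ if $\int_0^T(f_1-f_2)\,dt$ is bounded above for $T\ge0$. Write $f_1\simeq f_2$ if this integral is bounded. Derivatives of bounded functions and terms of order $e^{-gt}$ are $\simeq0$.

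*Step 1: a filter.* Extend each bounded continuous function $f$ on $[0,\infty)$ by the value $f(0)$ to negative times. Let $\Theta$ be an exponential random variable with rate $g$, and put

$$\hat f(t)=\mathbb E f(t-\Theta),\qquad \tilde f=f-\hat f,\qquad \Delta f(t)=f(t)-f(t-\Theta).$$

Then $\frac{d}{dt}\hat f=g\tilde f$. It follows that

$$\tilde f\simeq0,\qquad \hat f_1\tilde f_2+\tilde f_1\hat f_2\simeq0. \tag{9}$$

Expanding the product gives

$$\mathbb E[\Delta f_1\Delta f_2]=2\tilde f_1\tilde f_2+\hat f_1\tilde f_2+\tilde f_1\hat f_2-\widetilde{f_1f_2}\simeq2\tilde f_1\tilde f_2. \tag{10}$$

Finally, suppose $\dot f_1=f_2$ for $t\ge0$. Then $\hat f_2-g\tilde f_1$ solves $\dot z=-gz$, so it is $O(e^{-gt})$.

*Step 2: the disagreement.* Write

$$w=\sigma(x),\qquad n=\langle w,\mathbf 1\rangle,\qquad \xi=x-m\mathbf 1,\qquad \eta=w-n\mathbf 1 .$$

The vectors $\xi$ and $\eta$ are orthogonal to $\mathbf 1$, and $\dot\xi=-\xi+P\eta$. By Step 1, up to errors $O(e^{-gt})$,

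$$g\tilde\xi=-\hat\xi+P\hat\eta,\qquad \tfrac{d}{dt}\tilde\xi=-\tilde\xi+P\tilde\eta .$$

Pair the first equation with $\tilde\eta$. Since $P$ is self-adjoint, $\langle P\hat\eta,\tilde\eta\rangle=\frac1{2g}\frac d{dt}\langle P\hat\eta,\hat\eta\rangle\simeq0$. Pair the second equation with $\tilde\xi$. The two results are

$$\langle\hat\xi,\tilde\eta\rangle\simeq-g\langle\tilde\xi,\tilde\eta\rangle,\qquad \|\tilde\xi\|^2\simeq\langle\tilde\xi,P\tilde\eta\rangle. \tag{11}$$

*Step 3: the mean.* Both $\hat m$ and $ge$ solve $\dot z=g(m-z)$. Hence $\tilde m=\dot e+O(e^{-gt})$. Averaging (2) gives

$$n=\dot m+m+\rho(e)=\ddot e+(1+g)\dot e+ge+\rho(e).$$

After multiplication by $\dot e$, every term on the right except $(1+g)\dot e^2$ is the derivative of a bounded function. Thus $n\tilde m\simeq(1+g)\tilde m^2$. By (9),

$$\hat m\tilde n\simeq-\tilde m\hat n=\tilde m\tilde n-\tilde mn\simeq\tilde m\tilde n-(1+g)\tilde m^2 .$$

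Together with (11), this yields

$$
\begin{aligned}
\langle\hat x,\tilde w\rangle&\simeq-g\langle\tilde x,\tilde w\rangle-(1+g)(\tilde m^2-\tilde m\tilde n)\\
&\simeq-g\langle\tilde x,\tilde w\rangle-(1+g)\big(\|\tilde x\|^2-\langle\tilde x,P\tilde w\rangle\big).
\end{aligned}\tag{12}
$$

*Step 4: the Zames–Falb inequality.* The function $\phi(z)=z-\sigma(z)/\kappa$ is non-decreasing. Let $\Phi$ be a primitive of $\phi\sigma'$. For all $z,z'\in[-1,1]$,

$$\phi(z)\big(\sigma(z)-\sigma(z')\big)-\big(\Phi(z)-\Phi(z')\big)=\int_{z'}^{z}\big(\phi(z)-\phi(\zeta)\big)\sigma'(\zeta)\,d\zeta\ge0 .$$

Take $z=x_i(t)$ and $z'=x_i(t-\Theta)$, and average over $\Theta$. This gives $\phi(x_i)\tilde w_i\ge\widetilde{\Phi(x_i)}\simeq0$. Sum with weights $\pi_i$, and use $\langle\hat w,\tilde w\rangle\simeq0$ and (12):

$$
0\lesssim\langle x-w/\kappa,\tilde w\rangle\simeq\langle\hat x,\tilde w\rangle+\langle\tilde x,\tilde w\rangle-\|\tilde w\|^2/\kappa\simeq-Q(\tilde x,\tilde w). \tag{13}
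$$

*Step 5: conclusion.* For each value of $\Theta$, the mean value theorem gives $\Delta w=S\Delta x$, where $S$ is diagonal with entries in $[0,K]$. By (10), Lemma 2 and Jensen's inequality,

$$2Q(\tilde x,\tilde w)\simeq\mathbb E\,Q(\Delta x,\Delta w)\ge c\,\mathbb E\|\Delta x\|^2\ge c\|\tilde x\|^2 .$$

With (13), this shows that $\int_0^\infty\|\tilde x\|^2dt<\infty$.

The first two derivatives of $\tilde x$ are bounded. Two applications of Barbalat's lemma give $\tilde x\to0$ and $\frac d{dt}\tilde x\to0$. Therefore $\dot x=\frac d{dt}\tilde x+g\tilde x\to0$ and $\dot e=\tilde m+o(1)\to0$. The $\omega$-limit set thus consists of equilibria. It is connected, which gives the last assertion. ∎

For $g\le3$, Proposition 1 shows that the bound is sharp on every graph. In this range, disagreement among the agents cannot lower the gain needed for sustained oscillation.

**Remark 1.** The proof does not use oddness or monotonicity of $r$, and it applies unchanged to graphs with symmetric nonnegative weights. The paper [1] assumes $\gamma\le1$, so $g\le3$ holds there whenever $\tau_e\ge\tau_x/3$.

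### B. Purely imaginary eigenvalues

We next determine when an equilibrium can undergo a Hopf bifurcation.

**Theorem 2.** *Suppose Assumption 1 holds and $K<K_H(g)$. On every connected undirected graph, the Jacobian of (1) has no eigenvalue $i\omega$ with real $\omega\ne0$ at any equilibrium.*

*Proof.* Put $\kappa=K_H(g)$, $S=\operatorname{diag}(\sigma'(x))$ and $k=\rho'(e)$. Suppose $(y,\varepsilon)$ is an eigenvector of the Jacobian of (2) for $i\omega$. Then

$$(1+i\omega)y=PSy-k\varepsilon\mathbf 1,\qquad (g+i\omega)\varepsilon=\langle y,\mathbf 1\rangle, \tag{14}$$

where the inner product is extended bilinearly.

The matrix $M=S^{1/2}PS^{1/2}$ is self-adjoint, has norm at most $K$, and has the same eigenvalues as $PS$. In particular $1+i\omega$ is not an eigenvalue of $PS$, so $k\varepsilon\ne0$.

Write the eigenvalues of $M$ as $1+\alpha_j$, so that $\alpha_j<\kappa-1$. Let $\nu_j\ge0$ be the squared coordinates of $v=S^{1/2}\mathbf 1$ in an orthonormal eigenbasis. The first equation of (14) gives $(1+i\omega-M)S^{1/2}y=-k\varepsilon v$. Hence

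$$\langle Sy,\mathbf 1\rangle=k\varepsilon\sum_j\frac{\nu_j}{\alpha_j-i\omega}.$$

Pair the first equation of (14) with $\mathbf 1$, and substitute the second:

$$1+\frac{(1+i\omega)(g+i\omega)}{k}=\sum_j\nu_j\frac{\alpha_j+i\omega}{\alpha_j^2+\omega^2}.$$

The imaginary part gives $(1+g)/k=\sum_j\nu_j/(\alpha_j^2+\omega^2)$. Eliminating $k$ from the real part, we get

$$1=\sum_j\nu_j\,\frac{\alpha_j-h+\omega^2/(1+g)}{\alpha_j^2+\omega^2}. \tag{15}$$

Since $\kappa\le1+g$, we have $\kappa^2/(1+g)\le\kappa\le2\kappa-1-\alpha_j$. Together with Lemma 1, this bounds the $j$th fraction in (15) by $(2\kappa-1-\alpha_j)/\kappa^2$.

Put $f=S\mathbf 1$. Then

$$
\begin{aligned}
\kappa^2\le\langle v,(2\kappa-M)v\rangle&=2\kappa\langle f,\mathbf 1\rangle-\langle f,Pf\rangle\\
&=\kappa^2-\langle\kappa\mathbf 1-f,P(\kappa\mathbf 1-f)\rangle .
\end{aligned}
$$

Every entry of $\kappa\mathbf 1-f$ is at least $\kappa-K>0$, and $P$ is stochastic. The right side is therefore at most $\kappa^2-(\kappa-K)^2$, a contradiction. ∎

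The last step indicates how to approach equality. Every edge should have an endpoint at which the signal has nearly maximal slope. The construction below has this property.

### C. Bifurcation analysis

Call a connected graph a *four-class network* if its agents split into classes $B_+,C_+,C_-,B_-$ with the following properties. Here $B=B_+\cup B_-$ and $C=C_+\cup C_-$.

- We have $|B_+|=|B_-|$ and $|C_+|=|C_-|$, and the degree is constant on $B$ and on $C$.
- All neighbors of an agent of $B_\pm$ lie in $C_\pm$.
- Each agent of $C_\pm$ has a fraction $p\in[1/2,1)$ of its neighbors in $C_\mp$, and the rest in $B_\pm$.

Let $\delta$ be the norm of the $C\times C$ block of $P$ on vectors that sum to zero on each of $C_+$ and $C_-$. If zero is the only such vector, set $\delta=0$.

In the next proposition, $m$ in (2) may be any weighted mean that spreads a total weight $\mu\in(0,1)$ evenly over $C$, and $1-\mu$ evenly over $B$. Assumption 1 corresponds to $\mu=1/(2-p)$.

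**Proposition 2.** *Consider a four-class network and numbers $0<L<K$. Put $\alpha=Lp-1$ and $\nu=L\big(1-\mu(1-p)\big)$. Suppose that*

$$L<1+g,\qquad L\delta<1,\qquad 1+pL<(1-p)L^2,\qquad \nu(\alpha-h)>\alpha^2. \tag{16}$$

*Let $\beta\in(0,1)$ and $u_0=\gamma\bar e$, and let $r$ be a smooth odd response with $r'(0)<0$. Then there is a smooth odd non-decreasing signal $s$, concave on $[0,1]$, with $(1-\beta)s'(0)=K$ and the following property. At some $b=b_*>0$, a non-synchronized equilibrium undergoes a supercritical Hopf bifurcation. For $b$ slightly below $b_*$, there is an orbitally asymptotically stable periodic orbit along which $e$ is not constant.*

*Proof.* The last inequality of (16) gives $\alpha>h$, and hence $L>1$.

*Step 1: the signal and the equilibrium.* Choose $L_1\in(L,K)$ and $x_C>0$, and put

$$x_B=L_1x_C,\qquad \sigma_B=\frac{1+pL_1}{1-p}\,x_C,\qquad L_2=\frac{\sigma_B-x_B}{x_B-x_C}.$$

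Since $p\ge1/2$, we have $L_2>0$. By the third inequality of (16), $L_2<L$ when $L_1$ is close to $L$. Fix such an $L_1$, and take $x_C$ small enough that $\sigma_B<1-\beta$.

For any real $\chi$, we can choose a smooth even function $\sigma'$, non-increasing on $[0,1]$, such that:

- it equals $K$ near $0$ and vanishes on a neighborhood of $[x_B,1]$;
- it equals $L-(z-x_C)+\chi(z-x_C)^2/2$ for $z$ near $x_C$;
- its averages over $[0,x_C]$ and $[x_C,x_B]$ are $L_1$ and $L_2$.

To do so, prescribe the quadratic on a short interval and complete it by two smooth decreasing steps. The positions of the steps can be adjusted to give the two averages, because $K>L_1>L>L_2>0$.

The odd primitive $\sigma$ satisfies $\sigma(x_C)=x_B$ and $\sigma(x_B)=\max\sigma=\sigma_B$. Thus $s=\sigma/(1-\beta)$ has the stated form, and

$$x_B=\sigma(x_C),\qquad x_C=-p\,\sigma(x_C)+(1-p)\sigma(x_B).$$

Consequently, the state with $x=\pm x_B$ on $B_\pm$, $x=\pm x_C$ on $C_\pm$ and $e=0$ is an equilibrium for every $b$.

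*Step 2: the spectrum.* At this equilibrium $\sigma'$ equals $L$ on $C$ and $0$ on $B$. The quantity $k=\rho'(0)$ is a positive multiple of $b$. The Jacobian $J$ preserves three complementary subspaces of perturbations $(y,\varepsilon)$.

- Suppose $\varepsilon=0$ and $y$ sums to zero on each class. This subspace is invariant because $P$ is self-adjoint and preserves vectors that are constant on classes. On it $J$ is block triangular, with eigenvalues at most $-1+L\delta<0$.
- Suppose $\varepsilon=0$ and $y$ is constant on classes, with opposite values on the $+$ and $-$ sides. The eigenvalues are $-1$ and $-1-Lp$.
- Suppose $y$ equals $y_C$ on $C$ and $y_B$ on $B$, and $\varepsilon$ is arbitrary. With $\bar y=\mu y_C+(1-\mu)y_B$, the linearization is
$$\dot y_C=\alpha y_C-k\varepsilon,\qquad \dot{\bar y}=-\bar y+\nu y_C-k\varepsilon,\qquad \dot\varepsilon=-g\varepsilon+\bar y .$$

The characteristic polynomial on the third subspace is

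$$(z+g)(z+1)(z-\alpha)+k(z-\alpha+\nu)=z^3+c_2z^2+c_1z+c_0, \tag{17}$$

where

$$c_2=1+g-\alpha,\qquad c_1=k-(1+g)(\alpha-h),\qquad c_0=k(\nu-\alpha)-g\alpha .$$

Its Hurwitz determinant is

$$R=c_1c_2-c_0=(1+g-\nu)c_1-(1+g)\big[\nu(\alpha-h)-\alpha^2\big].$$

Since $\nu<L<1+g$, the determinant vanishes when

$$c_1=\omega^2:=\frac{(1+g)\big[\nu(\alpha-h)-\alpha^2\big]}{1+g-\nu}>0 .$$

This determines $k_*=\omega^2+(1+g)(\alpha-h)>0$, and hence $b_*$. At $k_*$, the polynomial (17) equals $(z+c_2)(z^2+\omega^2)$, and $c_2=2+g-Lp>1$. Thus $\pm i\omega$ are simple eigenvalues of $J$, and all others have negative real part.

*Step 3: transversality.* Near the critical parameters, denote the roots of (17) by $\lambda,\bar\lambda,\lambda_3$. Then $R=-2\,\mathrm{Re}\lambda\,|\lambda+\lambda_3|^2$. At the critical point,

$$\partial_kR=1+g-\nu>0,$$

$$\partial_LR=-p\big[(1+g)c_2+c_1-g\big]-k(1-\mu)(1-p)<0 .$$

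Therefore $\partial_k\mathrm{Re}\lambda<0$ and $\partial_L\mathrm{Re}\lambda>0$.

*Step 4: stability of the cycle.* Let $v$ be an eigenvector for $i\omega$. The linear equations of Step 2 show that its components $y_C$ and $\varepsilon$ are nonzero. Normalize it by $y_C=1$, and let $v^*$ be the left eigenvector with $v^*v=1$.

By [12, Sec. 5.4], the first Lyapunov coefficient of the vector field $F$ of (2) is

$$l_1=\frac1{2\omega}\mathrm{Re}\big[v^*D^3F(v,v,\bar v)\big]+l_1',$$

where $l_1'$ involves only the first two derivatives of $F$ at the equilibrium. If $l_1<0$, the Hopf theorem gives an orbitally asymptotically stable cycle on the side where $\mathrm{Re}\lambda>0$.

Among the derivatives of $F$ up to order three, $\chi$ enters only through $\sigma'''(\pm x_C)=\chi$. Its contribution to $D^3F(v,v,\bar v)$ is

$$\chi\,(P\mathbf 1_C,0)=\chi\,(\partial_LJ)v .$$

Since $v^*(\partial_LJ)v=\partial_L\lambda$, we obtain

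$$l_1=\frac{\chi}{2\omega}\,\partial_L\mathrm{Re}\lambda+\text{a constant independent of }\chi .$$

By Step 3, a sufficiently negative $\chi$ makes $l_1<0$. The cycle then exists for $b$ slightly below $b_*$. The environment varies along it because $v$ has $\varepsilon\ne0$. ∎

We now realize the extremal parameters of Lemma 1 on regular graphs.

**Theorem 3.** *Let $g>3$, $K>K_H(g)$ and $\beta\in(0,1)$, and let $r$ be a smooth odd response with $r'(0)<0$. There exist*

- *a connected regular simple graph,*
- *a smooth odd non-decreasing signal $s$, concave on $[0,1]$, with $(1-\beta)s'(0)=K$,*
- *a load $u(x)=\gamma\bar e+\frac bN\sum_ix_i$ with $b>0$,*

*for which (1) has an orbitally asymptotically stable periodic orbit with nonconstant $e$. It arises in a Hopf bifurcation, as $b$ varies, at a non-synchronized equilibrium.*

*Proof.* *Step 1: parameters.* Put $\kappa=K_H(g)$ and

$$p_*=\frac{1+\alpha_*}{\kappa}=\frac{3-\theta^2}{2(2+\theta)}\in\left(\tfrac12,1\right).$$

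The third inequality of (16) holds at $(L,p)=(\kappa,p_*)$, because

$$1+p_*\kappa=\frac{4-2\theta^2}{1-\theta^2}<\frac{4+2\theta}{(1-\theta)^2}=(1-p_*)\kappa^2 .$$

For $\mu=1/(2-p)$ we have $\nu=L^2/(2L-1-\alpha)$. The fourth inequality of (16) then reads

$$\alpha-h>\alpha^2\,\frac{2L-1-\alpha}{L^2}. \tag{18}$$

By Lemma 1, the two sides are equal at $(L,\alpha)=(\kappa,\alpha_*)$. For fixed $\alpha$, the right side is strictly decreasing in $L>1+\alpha$.

By (5), we can choose $L$ slightly above $\kappa$ with $L<\min\{K,1+g\}$. Then $p=(1+\alpha_*)/L$ lies in $(1/2,1)$, and the first, third and fourth inequalities of (16) hold. They remain true when $p$ is replaced by a nearby fraction $\ell/q$, where $q>L^2$ is a large prime.

*Step 2: the graph.* Let $C_+$ and $C_-$ be copies of $\mathbb F_q^2$. Join $(i,j)\in C_+$ to $(i',j')\in C_-$ when

$$ii'+j+j'\in\{1,\dots,\ell\}\pmod q .$$

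Each of these agents has $q\ell$ neighbors on the opposite side. Let $B_\pm$ consist of $q(q-\ell)$ agents, each joined to all of $C_\pm$. The resulting graph is connected and $q^2$-regular, and it is a four-class network with $p=\ell/q$.

*Step 3: the bound on $\delta$.* We use the standard character estimate. Let $W$ be the $C_+\times C_-$ block of $P$, which is a symmetric matrix. For an additive character $\psi$ of $\mathbb F_q$ and $f(i',j')=\varphi(i')\psi(j')$,

$$(Wf)(i,j)=q^{-2}\,\overline{\psi(j)}\,\Big(\sum_{t=1}^{\ell}\psi(t)\Big)\sum_{i'}\overline{\psi(ii')}\,\varphi(i').$$

Functions belonging to different characters are orthogonal, and so are their images. For nontrivial $\psi$, the matrix $(\psi(ii'))_{i,i'}$ is $\sqrt q$ times a unitary matrix. For trivial $\psi$, a function with zero sum is sent to zero. Hence

$$\delta\le\ell q^{-3/2}\le q^{-1/2}<1/L .$$

All of (16) holds, and Proposition 2 applies. ∎

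Theorems 2 and 3, together with Proposition 1, show that $K_H(g)$ is the exact worst-case threshold for purely imaginary eigenvalues, for every $g>0$. When $g>3$ and $K_H(g)<K<1+g$, the network of Theorem 3 has a stable cycle although its synchronized reduction has no periodic orbit. In this cycle the two camps keep their opposite signs, while the mean opinion and the environment oscillate.

## V. NUMERICAL EXAMPLES

The following examples are obtained by calculation from the results above.

**The parameters of [1].** Take $s(x)=\tanh3x$, $r(e)=-\tanh3e$, $\gamma=0.2$, $\tau_x=\tau_e=1$, $b=1$ and $u_0=\gamma\bar e$. Then $g=0.2$ and $K=3(1-\beta)$.

By Theorem 1, for $\beta>0.6$ every solution on every connected regular graph approaches the equilibria. For $0.5\le\beta<0.6$, the origin is the only equilibrium of (6) and is a source, so a periodic orbit exists. The Hopf point $\beta=0.6$ found in [1] is thus the exact threshold for the whole network.

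This conclusion does not come from synchronization. Join two cliques of size $n$ by a perfect matching. If $K(n-2)/n>1$, the equation $z=\frac{n-2}{n}\sigma(z)$ has a positive root. Opinions $\pm z$ on the two cliques, with $e=0$, then form an equilibrium. For large $n$ this occurs at any given $\beta\in(0.6,2/3)$.

**Four agents on a path.** Under Assumption 1, this graph has $p=1/2$, $\mu=2/3$ and $\delta=0$. With $L=6$ we get $\alpha=2$ and $\nu=4$, and (16) holds for every $g>5$. At $k_*=g+2+4/(g-3)$, the polynomial (17) is

$$(z+g-1)\Big(z^2+\frac4{g-3}\Big).$$

For every $K>6$, a suitable signal and load therefore give a stable cycle, however large $g$ is. Synchronized agents would need $K\ge1+g$.

**The degree weighting is needed.** Attach two leaves to each vertex of the complete bipartite graph $K_{4,4}$. Drive the environment by the ordinary mean of these $24$ opinions, which violates Assumption 1. Then $p=2/3$, $\mu=1/3$ and $\delta=0$.

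For $g=3$ and $L=3.6$, we get $\alpha=1.4$ and $\nu=3.2$, and (16) holds. At $k_*=3.2$, the polynomial (17) is $(z+2.6)(z^2+0.6)$. Proposition 2 gives a stable cycle for each $K\in(3.6,4)$, although $K<1+g$.

## VI. CONCLUSIONS

For loads that are affine in the degree-weighted mean opinion, the synchronized Hopf threshold of [1] guarantees convergence to the set of equilibria on all undirected networks exactly when $\gamma\tau_x/\tau_e\le3$. For faster environments, polarized equilibria on regular graphs can oscillate at a smaller gain. The exact worst-case Hopf threshold is then the curve (3)–(4), which is bounded by $3+2\sqrt2$.

One gap remains. For $g>3$ and $K_0(g)\le K<K_H(g)$, we exclude Hopf bifurcations but not oscillations of other origin. As $g\to\infty$, this interval tends to $[2+2\sqrt2,\,3+2\sqrt2)$. We do not know whether Theorem 1 holds with $K_H$ in place of $K_0$.
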